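\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\n}{\mathbf n}
\newcommand{\e}{\epsilon}
\newcommand{\cL}{\mathcal L}
\newcommand{\cN}{\mathcal N}
\newcommand{\cR}{\mathcal R}
\newcommand{\cC}{\mathcal C}
\newcommand{\cH}{\mathcal H}
\newcommand{\cQ}{\mathcal Q}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\re}{Re}

\title{Spatial uniformity of solutions of reaction-diffusion PDEs on smooth convex domains: the sharp dimension-free factor $1/2$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
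\maketitle

\begin{abstract}
We consider the system $u_t=F(u,t)+D\Delta u$ with Neumann boundary conditions on a smooth bounded convex domain of any dimension, with first nonzero Neumann eigenvalue $\lambda_2$. We show that solutions become spatially uniform if $\sup M[J_F-\frac12\lambda_2D]<0$. The logarithmic norm $M$ may come from any diagonally weighted $L^p$ norm when $D$ is diagonal, and from any norm when $D$ is scalar. For $L^p$ norms the factor $\frac12$ can be raised to $\frac12(1+\sin\frac\pi p)$. We also show that, for the maximum norm, $\frac12$ is the best factor valid in all dimensions: with any larger one, the condition holds for some smooth autonomous system with $D=I$ that has a nonconstant steady state on a convex domain of high dimension.
\end{abstract}

\section{Introduction}

Contraction theory draws conclusions about all trajectories of a system from a pointwise bound on the logarithmic norm $M[J_F]$ of its Jacobian; see \cite{LS,Sod} for the method and its history. The bound depends on the norm, and the Euclidean norm is often a poor choice. For chemical kinetics, weighted $L^1$ norms can succeed where no diagonally weighted $L^2$ norm does \cite{AS1,AS}.

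For a reaction-diffusion system $u_t=F(u,t)+D\Delta u$ with no-flux boundary conditions, one often wants less than contraction. The kinetics may oscillate, and the question is whether diffusion removes all spatial differences. Othmer \cite{Oth} and Conway, Hoff and Smoller \cite{CHS} proved that it does when $\lambda_2\min_id_i$ exceeds the Euclidean operator norm of $J_F$. Arcak \cite{Arc} obtained the much less restrictive condition
\begin{equation}\label{eq:full}
\sup M[J_F-\lambda_2D]<0
\end{equation}
for weighted $L^2$ norms; see \cite{CJB,SS} for later treatments. Aminzare and Sontag \cite{AS} proved that \eqref{eq:full} also suffices in weighted $L^1$ norms when the domain is an interval, and left the general non-Euclidean problem open.

In this paper we treat smooth bounded convex domains of every dimension. We prove that \eqref{eq:full}, with $\lambda_2$ replaced by $\lambda_2/2$, is sufficient for all diagonally weighted $L^p$ norms, and for arbitrary norms if the diffusion coefficients are equal (Theorem~\ref{thm:main}). We then prove that, for the maximum norm, no larger multiple of $\lambda_2$ works in all dimensions (Theorem~\ref{thm:sharp}). In particular \eqref{eq:full} itself is not sufficient, even on convex domains with $D=I$. For networks with scalar coupling, a criterion with the full $\lambda_2$ in every $L^p$ norm is stated in \cite{JCB}; our examples show that its PDE analogue fails for large $p$. We do not determine the best factor for a fixed $p\ne2,\infty$, or for a fixed dimension greater than one.

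The sufficiency proof follows \cite{AS} in estimating a weighted norm of the gradient, but the weight $\sin(\pi\omega/L)$ used there becomes a field of matrices. Matrix weights on gradients were used by Arnaudon, Bonnefont and Joulin \cite{ABJ} to bound spectral gaps from below. We go in the opposite direction and build the weight from the gap, by means of an inequality of Guerini and Savo \cite{GS} and Pauly \cite{Pau}. The counterexample uses the coupling operators of \cite{CL} and the transport viewpoint of \cite{Oll,Vey}, and is related to the inefficient couplings of Burdzy and Kendall \cite{BK}. We first construct a convex potential and then pass to thin convex domains \cite{HR}. A passage from log-concave measures to convex sets of high dimension was also used by de Dios Pont \cite{dDP} for the hot spots problem.

Section~\ref{sec:prelim} collects the known facts that we need, and Section~\ref{sec:motiv} discusses two examples. The sufficient condition is proved in Section~\ref{sec:main} and its optimality in Section~\ref{sec:sharp}. Technical lemmas are proved in the Appendix.

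\section{Preliminaries}\label{sec:prelim}

We write $|\cdot|$ for the Euclidean norm of a vector and the Frobenius norm of a matrix, and $\|x\|_{p,Q}=\|Qx\|_p$ for a positive diagonal matrix $Q=\diag(q_1,\dots,q_n)$.

\begin{definition}
The logarithmic norm induced by a norm on $\R^n$ is
\[
M[A]=\lim_{a\to\infty}\big(\|aI+A\|-a\big).
\]
We write $M_{p,Q}$ when the norm is $\|\cdot\|_{p,Q}$, and $M_p$ when $Q=I$.
\end{definition}

The limit is monotone, so by Dini's theorem it is uniform on compact sets of matrices.

Let $\Omega\subset\R^m$ be a bounded convex domain with smooth boundary and outward normal $\n$. Let $P_t$ be its Neumann heat semigroup and $\lambda_2=\lambda_2(\Omega)$ its first nonzero Neumann eigenvalue. The shape operator $S$ is given by $S\tau=\partial_\tau\n$ on tangent vectors and $S\n=0$. It is symmetric, and $S\ge0$ by convexity.

\begin{lemma}[\cite{GS}, {\cite[Corollary 3.7]{Pau}}]\label{lem:maxwell}
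If $w\in H^1(\Omega;\R^m)$ and $w\cdot\n=0$ on $\partial\Omega$, then
\[
\cQ(w):=\int_\Omega|\nabla w|^2+\int_{\partial\Omega}w\cdot Sw\;\ge\;\lambda_2\int_\Omega|w|^2 .
\]
\end{lemma}

In these references the left side appears as $\int(\dv w)^2+\sum_{i<j}(\partial_iw_j-\partial_jw_i)^2$, which equals $\cQ(w)$ by Gaffney's identity \cite[Section 3.1]{Gri}.

Let $\cH_t$ be the self-adjoint semigroup of the form $\cQ$ on $L^2(\Omega;\mathbb C^m)$. It solves the heat equation with the boundary conditions
\begin{equation}\label{eq:bc}
w\cdot\n=0,\qquad \partial_\n w+Sw\ \text{ is parallel to }\n,
\end{equation}
and $\|\cH_t\|_{L^2\to L^2}\le e^{-\lambda_2\re t}$ for $\re t\ge0$. Gradients of Neumann eigenfunctions satisfy \eqref{eq:bc}. Expanding in these eigenfunctions gives
\begin{equation}\label{eq:comm}
\nabla P_tf=\cH_t\nabla f,\qquad f\in H^1(\Omega).
\end{equation}

\begin{definition}
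A smooth even function $V\colon\R^m\to\R$ is \emph{admissible} if $V(0)=0$ and $\rho_0I\le\nabla^2V\le\rho_1I$ for some $\rho_0,\rho_1>0$. We denote by $\nu$ the probability measure proportional to $e^{-V}$, by $L=\Delta-\nabla V\cdot\nabla$ the associated operator, and by $\lambda(V)$ the spectral gap of $-L$ in $L^2(\nu)$.
\end{definition}

We have $e^{tL}f(x)=\E f(X^x_t)$, where $dX=-\nabla V(X)dt+\sqrt2\,d\mathsf B$, $X_0^x=x$, and $\mathsf B$ is a Brownian motion. The following facts are standard \cite{BGL}.
\begin{itemize}
\item[(P1)] $\operatorname{Ent}_\nu(f^2)\le\frac2{\rho_0}\int|\nabla f|^2d\nu$. If $f$ has mean zero, then $\log\int e^fd\nu\le\operatorname{Lip}(f)^2/(2\rho_0)$.
\item[(P2)] If $\int(|\nabla\xi|^2+\xi\cdot\nabla^2V\xi)\,d\nu\ge\lambda\int|\xi|^2d\nu$ for all $\xi\in C_c^\infty(\R^m;\R^m)$, then $\lambda(V)\ge\lambda$.
\item[(P3)] $2t|\nabla e^{tL}f|^2\le e^{tL}(f^2)$. The same inequality holds for $P_t$ on a convex domain.
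\item[(P4)] $|X_t^x-X_t^y|\le e^{-\rho_0t}|x-y|$, the Jacobian $\nabla_xX_t^x$ is within $\rho_1t$ of $I$ in operator norm, and every moment of $X_t^0$ is bounded uniformly in $t$.
\end{itemize}

\section{Motivation}\label{sec:motiv}

\subsection*{Goodwin oscillator}

With the parameters of \cite{AS}, and with only the mRNA diffusing, the Goodwin model is
\begin{equation}\label{eq:goodwin}
x_t=\frac{150}{1+z}-0.2x+d_1\Delta x,\qquad y_t=0.2(x-y),\qquad z_t=0.2y-\frac{15z}{1+z}.
\end{equation}
For the weight $Q=\diag(1,12,11)$ chosen there,
\begin{equation}\label{eq:goodwinM}
M_{1,Q}[J_F-\kappa D]=\max\Big\{2.2-\kappa d_1,\ -\frac1{60},\ -\frac{15}{11(1+z)^2}\Big\}.
\end{equation}
The theorem of \cite{AS} can use this computation only on an interval. In Remark~\ref{rem:goodwin} we apply it to a convex cell.

\subsection*{The cube in high dimension}

The following heuristic, which is not used in the proofs, explains the factor $1/2$. The cube $(-\pi/2,\pi/2)^m$ has $\lambda_2=1$. Drive two nearby reflected Brownian motions in it by the same noise. Each coordinate of their difference is erased when that coordinate first reaches a wall, so it survives until time $t$ with probability of order $e^{-t}$. If the difference is spread evenly over all coordinates, its Euclidean length therefore decays like $e^{-t/2}$. This lasts until $t\approx\log m$, when only a few coordinates are left. A very weak interaction between the coordinates can spread these survivors out again, and so make the slow rate permanent.

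\section{Convergence to uniform solutions on convex domains}\label{sec:main}

We study
\begin{equation}\label{eq:rd}
\frac{\partial u}{\partial t}=F(u,t)+D\Delta u\quad\text{in }\Omega,\qquad\partial_\n u=0\quad\text{on }\partial\Omega,
\end{equation}
where
\begin{itemize}
\item $\Omega\subset\R^m$ is bounded and convex, with smooth boundary;
\item $D=\diag(d_1,\dots,d_n)$ with $d_i\ge0$;
\item $F$ and its Jacobian $J_F$ with respect to $u$ are continuous near $Y\times[0,\infty)$, where $Y\subseteq\R^n$.
\end{itemize}

\begin{definition}
A solution is a function $u\in C([0,T);C^2(\bar\Omega))\cap C^1([0,T);C(\bar\Omega))$ that takes values in $Y$ and satisfies \eqref{eq:rd}.
\end{definition}

\begin{theorem}\label{thm:main}
Let $M$ be induced by a norm $\|\cdot\|$ on $\R^n$, and assume one of the following:
\begin{itemize}
\item[(a)] $\|\cdot\|=\|\cdot\|_{p,Q}$ with $1\le p\le\infty$, and $\theta=\theta_p:=\frac12\big(1+\sin\frac\pi p\big)$;
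\item[(b)] the norm is arbitrary, $D=dI$, and $\theta=\frac12$. In this case put $p=\infty$.
\end{itemize}
For each $0<\kappa<\theta\lambda_2$ there is a constant $C$, depending only on $\Omega$, $\kappa$ and the norm, such that every solution of \eqref{eq:rd} satisfies
\[
\|\nabla u(\cdot,t)\|_{L^p}\le Ce^{ct}\,\|\nabla u(\cdot,0)\|_{L^p},\qquad c=\sup_{Y\times[0,\infty)}M[J_F-\kappa D].
\]
In particular, if $\sup M[J_F-\theta\lambda_2D]<0$, every global solution becomes spatially uniform at an exponential rate.
\end{theorem}

Note that $\theta_1=\theta_\infty=1/2$, while $\theta_2=1$ gives back condition \eqref{eq:full}. The proof rests on two lemmas.

\begin{lemma}\label{lem:weight}
For $0<\mu<\lambda_2$ there is a smooth field $G$ of symmetric positive definite $m\times m$ matrices on $\bar\Omega$ such that $-\Delta G=\mu G$ in $\Omega$ and, on $\partial\Omega$,
\begin{equation}\label{eq:Gbc}
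G\n=\n,\qquad \tau\cdot(\partial_\n G+SG+GS)\tau=0\quad\text{for all tangent }\tau .
\end{equation}
\end{lemma}

\begin{proof}
For symmetric matrix fields of class $H^1$, let
\[
\mathcal E(G)=\int_\Omega\big(|\nabla G|^2-\mu|G|^2\big)+2\int_{\partial\Omega}\tr(SG^2).
\]
If $K$ is symmetric and $K\n=0$, its columns $K_j$ are tangential. Lemma~\ref{lem:maxwell} and $S\ge0$ then give $\mathcal E(K)\ge(1-\mu/\lambda_2)\sum_j\cQ(K_j)$. Thus $\mathcal E$ is coercive on such fields, and it has a unique minimizer $G$ subject to $G\n=\n$. The Euler--Lagrange equations are those stated. In a frame adapted to the boundary, their principal part splits into scalar Dirichlet and Neumann problems, so $G$ is smooth on $\bar\Omega$.

The map $A\mapsto\sqrt{A^2}$ is $1$-Lipschitz on symmetric matrices. Indeed, if $A$ and $B$ have orthonormal eigenpairs $(\alpha_i,a_i)$ and $(\beta_j,b_j)$, then $|\phi(A)-\phi(B)|^2=\sum_{i,j}(\phi(\alpha_i)-\phi(\beta_j))^2(a_i\cdot b_j)^2$ for every function $\phi$. Hence $\mathcal E(\sqrt{G^2})\le\mathcal E(G)$. Since $\sqrt{G^2}\,\n=\n$, uniqueness gives $G\ge0$.

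For a fixed unit vector $\xi$, the function $\xi\cdot G\xi$ is now nonnegative and superharmonic. It equals $1$ at a boundary point where $\n=\xi$, so it is positive in $\Omega$. Suppose that it vanishes at a boundary point. There $G\xi=0$, so $\xi$ is tangent, and \eqref{eq:Gbc} gives $\partial_\n(\xi\cdot G\xi)=0$. This contradicts Hopf's lemma.
\end{proof}

\begin{lemma}\label{lem:decay}
Let $1\le p\le\infty$ and $s=\frac1p-\frac12$. Then $\|G^s\cH_tG^{-s}\|_{L^p\to L^p}\le e^{-\theta_p\mu t}$ for $t\ge0$.
\end{lemma}

\begin{proof}
Let $w=\cH_tw_0$ with $w_0\in C_c^\infty$, and put $v=G^{-1}w$ and $q=w^*G^{-1}w$. Then $\partial_kq=2\re v^*\partial_kw-v^*(\partial_kG)v$, and a second differentiation gives
\[
(\partial_t-\Delta)q=v^*(\Delta G)v-2\sum_k(\partial_kv)^*G\,\partial_kv\le-\mu q .
\]
On the boundary $v$ is tangential, so \eqref{eq:bc} and \eqref{eq:Gbc} give $\partial_\n q=-2\re v^*Sw+v^*(SG+GS)v=0$. By the maximum principle, $\sup q(t)\le e^{-\mu t}\sup q(0)$. By duality this proves the case $p=1$, and then the case $p=\infty$ for all bounded data.

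The case $p=2$ is Lemma~\ref{lem:maxwell}. For $1<p<2$ we interpolate, using complex times. Fix $t'>0$ and a small $\eta>0$. On the strip $0\le\re z\le\frac12$ define
\[
\zeta=\pi\big(\eta+(1-2\eta)z\big),\qquad\sigma=\frac{t'}{\sin\zeta},\qquad T_z=e^{\mu\sigma(1+\cos\zeta)/2}\,G^z\cH_\sigma G^{-z}.
\]
Since $\re\sigma>0$, this is a bounded analytic family of operators on $L^2$. Imaginary powers of $G$ are unitary matrices. On $\re z=0$, therefore,
\[
\|T_z\|_{L^2\to L^2}\le\exp\big(-\tfrac12\mu t'\re\tan(\zeta/2)\big)\le1 .
\]
On $\re z=\frac12$, $\sigma$ is positive and $\cos\zeta$ is imaginary, so $\|T_z\|_{L^1\to L^1}\le1$. Stein's interpolation theorem \cite{Ste} gives $\|T_s\|_{L^p\to L^p}\le1$. Choose $t'$ so that $\sigma=t$ at $z=s$, let $\eta\to0$, and use $\cos\pi s=\sin(\pi/p)$. The case $p>2$ follows by duality.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take $\mu=\kappa/\theta$, and let $G$ and $s$ be as above. Define
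\[
N(u)=\Big(\int_\Omega\int_{|\xi|=1}\big\|\partial_{G(\omega)^s\xi}\,u(\omega)\big\|^p\,d\xi\,d\omega\Big)^{1/p},
\]
with a supremum if $p=\infty$. This seminorm is equivalent to $\|\nabla u\|_{L^p}$. In case (a) it is a constant multiple of the $\ell^p$ norm of the numbers $q_i\|G^s\nabla u_i\|_{L^p}$. In case (b) it is the supremum of $\|G^s\nabla(l\cdot u)\|_{L^\infty}$ over $l$ in the dual unit ball. In both cases \eqref{eq:comm} and Lemma~\ref{lem:decay} show that $\mathcal S_t=\diag(e^{\kappa d_it}P_{d_it})$ does not increase $N$.

Fix $t_1<T$ and $a>0$. By variation of constants,
\[
e^{at}u(t)=\mathcal S_tu(0)+\int_0^t e^{ar}\,\mathcal S_{t-r}\big(au(r)+F(u(r),r)-\kappa Du(r)\big)\,dr .
\]
Let $b_a$ be the maximum of $\|aI+J_F-\kappa D\|$ along the solution on $\bar\Omega\times[0,t_1]$. The chain rule gives $N(au+F(u,r)-\kappa Du)\le b_aN(u)$. By Gronwall's inequality, $N(u(t_1))\le e^{(b_a-a)t_1}N(u(0))$. Letting $a\to\infty$ proves the estimate. For the last assertion, take $\kappa$ close to $\theta\lambda_2$.
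\end{proof}

\begin{remark}\label{rem:goodwin}
By \eqref{eq:goodwinM}, on any smooth bounded convex domain with $d_1\lambda_2>4.4$, every global solution of \eqref{eq:goodwin} with $z$ nonnegative and bounded becomes spatially uniform. The conditions of \cite{Oth,CHS} do not apply here, because $\min_id_i=0$.
\end{remark}

\begin{remark}
The restriction on $D$ in (b) cannot simply be dropped. Take a Turing-unstable pair, scaled so that $A$ is Hurwitz and $A-\frac12\lambda_2D$ is unstable, and take a norm with $M[A]<0$. Then $F(u)=(A+\frac12\lambda_2D)u$ satisfies the condition, but its first nonconstant mode grows.
\end{remark}

\section{Optimality of the factor $1/2$}\label{sec:sharp}

\begin{theorem}\label{thm:sharp}
For every $\theta>\frac12$ there exist a smooth bounded convex domain $\Omega$ in some Euclidean space, an integer $n$, and a smooth, globally Lipschitz map $F\colon\R^n\to\R^n$ such that
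\[
\sup_{\R^n}M_\infty[J_F-\theta\lambda_2(\Omega)I]<0,
\]
and yet $u_t=F(u)+\Delta u$ with Neumann boundary conditions has a smooth nonconstant steady state. The same $F$ satisfies this inequality with $M_p$ in place of $M_\infty$ for all sufficiently large $p$.
\end{theorem}

The proof passes through an inequality for functions of two points. Let $V$ be admissible. For an $m\times m$ matrix $K$ of Euclidean operator norm at most $1$, consider the coupling operator on $\R^m\times\R^m$,
\[
\cL=\cL_K=L_x+L_y+2\sum_{i,j}K_{ij}\partial_{x_i}\partial_{y_j}.
\]
Put $\Gamma(f,g)=\frac12(\cL(fg)-f\cL g-g\cL f)$ and $\Gamma(f)=\Gamma(f,f)$. Then $0\le\Gamma(f)\le2|\nabla f|^2$ and $\cL\phi(f)=\phi'(f)\cL f+\phi''(f)\Gamma(f)$.

\begin{definition}
An admissible $V$ is \emph{$\kappa$-separating} if there are $b_0,C_0>0$ with the following property. For each $\varsigma\in(0,1)$ there is $\Psi\in C^2(\R^{2m})$ such that $\cL_K\Psi\ge-\kappa\Psi$ for every $K$, and
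\begin{equation}\label{eq:Psi}
C_0^{-1}\min\{1,|x-y|^2\}\le e^{b_0(|x|^2+|y|^2)}\Psi(x,y)\le C_0\min\{1,|x-y|+\varsigma\}.
\end{equation}
\end{definition}

To $V$ we associate the smooth bounded convex domains
\[
\Omega_k=\{\omega=(x,\xi)\in\R^m\times\R^k:\ 2V(x)+k^2|\xi|^2<k\}.
\]

\begin{proposition}\label{prop:real}
Let $V$ be $\kappa$-separating and let $\kappa'>\kappa>0$. For every sufficiently large $k$ there are $n$, $\tau>0$ and a smooth map $H\colon\R^n\to\R^n$, $(1+\kappa'\tau)$-Lipschitz in the maximum norm, such that $\Delta u+\tau^{-1}(H(u)-u)=0$ has a smooth nonconstant Neumann solution on $\Omega_k$.
\end{proposition}

\begin{proposition}\label{prop:pot}
For every $0<\e\le10^{-3}$ there is, in some dimension, a $(\frac12+7\e)$-separating potential $V$ with $\lambda(V)\ge1-2\e$.
\end{proposition}

We also need to compare $\Omega_k$ with $(\R^m,\nu)$. For $\tau>0$, let $\cR=(I-\tau L)^{-1}$, and let $\cR_k=(I-\tau\Delta)^{-1}$ be the Neumann resolvent of $\Omega_k$. Both are Markov kernels. For $f_k$ on $\bar\Omega_k$ and $f$ on $\R^m$, we write $f_k\to f$ if $f_k(x,\xi)-f(x)\to0$ uniformly for $x$ in bounded sets. The next lemma is proved in the Appendix.

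\begin{lemma}\label{lem:thin}
Let $V$ be admissible. Then:
\begin{itemize}
\item[(i)] $\liminf_k\lambda_2(\Omega_k)\ge\lambda(V)$;
\item[(ii)] $\operatorname{Lip}(\cR_kf)\le2\tau^{-1/2}\sup|f|$;
\item[(iii)] if the $f_k$ are continuous and uniformly bounded and $f_k\to f$, then $\cR_kf_k\to\cR f$.
\end{itemize}
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
Choose $\e\le10^{-3}$ so that $\kappa':=\frac12+8\e<\theta(1-3\e)$, and take $V$ from Proposition~\ref{prop:pot}. For large $k$ we have $\lambda_2(\Omega_k)\ge1-3\e$, and Proposition~\ref{prop:real} applies. The map $F(u)=\tau^{-1}(H(u)-u)$ satisfies
\[
M_p[J_F]\le\tau^{-1}\big(n^{1/p}(1+\kappa'\tau)-1\big).
\]
The right side equals $\kappa'$ for $p=\infty$ and tends to $\kappa'$ as $p\to\infty$.
\end{proof}

\subsection{From separating potentials to steady states}

We will build a cyclic cascade of groups of species, each group produced from the preceding one. Most of the cascade carries information about the position $x$, and loses it at a rate close to $\kappa$. A short final part corrects the accumulated errors. The two parts rely on the following two lemmas, which are proved in the Appendix.

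\begin{lemma}\label{lem:step}
Let $\Psi$ be bounded and $C^2$, with $\cL_K\Psi\ge-\kappa\Psi$ for every $K$. As $\tau\to0$,
\[
\int\Psi\,d\pi\ge(1-\kappa\tau)\Psi(x,y)-o(\tau),
\]
uniformly over $(x,y)$ in a compact set and over all couplings $\pi$ of $\cR(x,\cdot)$ and $\cR(y,\cdot)$.
\end{lemma}

\begin{lemma}\label{lem:refresh}
There are $t_0,\eta_1,r_0>0$ and $\vartheta>1$, depending only on $V$, with the following property. Let $r\ge r_0$, let $\tau$ be sufficiently small depending on $r$, and put $N_0=\lceil t_0/\tau\rceil$. If $f\colon\R^m\to[-r,r]^m$ is continuous and $\|f(x)-x\|_\infty\le\eta_1$ for $|x|\le r$, then
\[
|\cR^{N_0}f(x)-\cR^{N_0}f(x')|\ge\tfrac14|x-x'|\qquad\text{for }|x|,|x'|\le\vartheta r .
\]
\end{lemma}

\begin{proof}[Proof of Proposition~\ref{prop:real}]
All state spaces carry the maximum norm. We write $x,x'$ for the $\R^m$ components of $\omega,\omega'\in\bar\Omega_k$. Let $\cC(r,\eta)$ be the set of $L_*$-Lipschitz maps $f\colon\bar\Omega_k\to[-r,r]^m$ such that $\|f(\omega)-x\|_\infty\le\eta$ whenever $|x|\le r$. The constant $L_*\ge1$ is fixed in Step 3 and does not depend on $k$. This set is nonempty, convex and compact.

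\emph{Step 1: decoding.} Suppose that a continuous vector function $u$ on $\bar\Omega_k$ satisfies
\begin{equation}\label{eq:decode}
\|x-x'\|_\infty\le A\|u(\omega)-u(\omega')\|_\infty+\eta/2\qquad\text{for }|x|,|x'|\le r .
\end{equation}
Following McShane \cite{McS}, form the $m$ functions
\[
v\mapsto\min_{\omega':\,|x'|\le r}\big(x_i'+A\|v-u(\omega')\|_\infty\big).
\]
At $v=u(\omega)$ with $|x|\le r$, the $i$th one lies in $[x_i-\eta/2,x_i]$. Truncate them to $[-r,r]$, and convolve them with a fixed mollifier of radius $\eta/(2A)$. The result is a smooth $A$-Lipschitz map $H^u$ with $\|H^u(u(\omega))-x\|_\infty\le\eta$ for $|x|\le r$. The function $H^u\circ u$ depends continuously on $u$. We call the passage from $u$ to $H^u\circ u$ \emph{decoding at cost $A$}.

\emph{Step 2: parameters.} Fix $\kappa_1\in(\kappa,\kappa')$ and an integer $j\ge1$ with $\vartheta^{2j}(\kappa_1-\kappa)>2\kappa_1$. For $T>0$ put
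\[
r=\Big(\frac{(\kappa_1-\kappa)T}{2b_0}\Big)^{1/2},\quad r_*=\vartheta^jr,\quad\eta=e^{-b_0r_*^2},\quad C_1=C_0\sqrt m,\quad\sigma=3C_1\eta .
\]
Then $\sigma=o(e^{-\kappa_1T})$ as $T\to\infty$. Take $\Psi$ with $\varsigma=\eta$. We choose first $T$ large, then an integer $N$ so large that $\tau=T/N$ is small, and finally $k$ large.

With these choices, for $|x|,|x'|\le r_*$, every coupling $\pi$ of $\cR_k(\omega,\cdot)$ and $\cR_k(\omega',\cdot)$ satisfies
\begin{equation}\label{eq:stepk}
\int\Psi\,d\pi\ge(1-\kappa\tau)\Psi(x,x')-\sigma/N ,
\end{equation}
where $\Psi$ is evaluated on the $\R^m$ components. Indeed, Lemma~\ref{lem:step} gives this inequality for $\cR$, with error $\sigma/(2N)$. If \eqref{eq:stepk} failed along a sequence $k\to\infty$, we could assume that $x$ and $x'$ converge. By Lemma~\ref{lem:thin}(iii), the projected couplings would then be tight and a weak limit would violate the inequality for $\cR$.

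\emph{Step 3: the long part of the cascade.} Given $u_0\in\cC(r_*,\eta)$, define
\[
u_{i+1}=\cR_k(H_i\circ u_i),\qquad0\le i<N .
\]
The maps $H_i\colon\R^{n_i}\to\R^{n_{i+1}}$, with $n_0=m$, do not depend on $u_0$. The components of $H_i$ are smooth $1$-Lipschitz functions that vanish at $0$. We choose them so that every $1$-Lipschitz function vanishing at $0$ is within $\sigma/(2C_1N)$ of one of them on $[-r_*,r_*]^{n_i}$. Finitely many suffice by the Arzel\`a--Ascoli theorem. Each $H_i$ is $1$-Lipschitz, and $\|u_i\|_\infty\le r_*$.

Let $\mathsf d_i(\omega,\omega')=\|u_i(\omega)-u_i(\omega')\|_\infty$. By Kantorovich--Rubinstein duality,
\[
C_1\mathsf d_{i+1}(\omega,\omega')\ge\inf_\pi\int C_1\mathsf d_i\,d\pi-\sigma/N,
\]
where $\pi$ ranges over the couplings in \eqref{eq:stepk}. We claim that, for all pairs of points,
\[
C_1\mathsf d_i\ge(1-\kappa\tau)^i\Psi-\sigma-2i\sigma/N .
\]
If $|x|>r_*$ or $|x'|>r_*$, the right side is negative by \eqref{eq:Psi}. For the other pairs, the case $i=0$ follows from \eqref{eq:Psi} and the inductive step from \eqref{eq:stepk}. Hence $C_1\mathsf d_N\ge\frac12e^{-\kappa T}\Psi-3\sigma$.

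By the lower bound in \eqref{eq:Psi}, it follows that $\mathsf d_N\ge c_1e^{-\kappa_1T}$ whenever $|x|,|x'|\le r$ and $\|x-x'\|_\infty\ge\eta_1/2$. Here $c_1>0$ does not depend on $T$, $N$ or $k$. So $u_N$ can be decoded, with accuracy $\eta_1$, at cost $A_1=2re^{\kappa_1T}/c_1$. Put $A_2=4\sqrt m$ and $L_*=2\tau^{-1/2}r_*\max\{A_1,A_2\}$. By Lemma~\ref{lem:thin}(ii), the decoded function belongs to $\cC(r,\eta_1)$.

\emph{Step 4: error correction.} Let $r'\in\{r,\vartheta r,\dots,\vartheta^{j-1}r\}$. For large $k$ and all $f\in\cC(r',\eta_1)$, the function $\cR_k^{N_0}f$ satisfies \eqref{eq:decode} with cost $A_2$, radius $\vartheta r'$ and accuracy $\eta$. Otherwise there would be counterexamples $f_k$ with $k\to\infty$. Being $L_*$-Lipschitz, they would have a convergent subsequence, and Lemma~\ref{lem:thin}(iii) would contradict Lemma~\ref{lem:refresh}. Decoding $\cR_k^{N_0}f$ thus gives an element of $\cC(\vartheta r',\eta)\subseteq\cC(\vartheta r',\eta_1)$. After $j$ such rounds we are back in $\cC(r_*,\eta)$.

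\emph{Step 5: closing the cycle.} Steps 3 and 4 define a continuous map of $\cC(r_*,\eta)$ into itself. By Schauder's theorem it has a fixed point. Freeze the decoding maps at this fixed point, and list the outputs of the $J=N+jN_0$ resolvents in order. We obtain functions $u_i$ and smooth maps, again called $H_i$, with
\[
u_{i+1}-\tau\Delta u_{i+1}=H_i(u_i),\qquad\partial_\n u_{i+1}=0,\qquad i\in\mathbb Z/J\mathbb Z .
\]
The $H_i$ have Lipschitz bounds whose product is $A_1A_2^j$. For large $T$ and then large $N$,
\[
A_1A_2^j\le\tfrac12e^{\kappa'T}\le(1+\kappa'\tau)^J .
\]
Multiplying the $u_i$ by suitable positive constants replaces each Lipschitz bound by their geometric mean, which is at most $1+\kappa'\tau$. Now set $u=(u_i)_i$ and $H(u)_{i+1}=H_i(u_i)$. The function $u$ is smooth by elliptic regularity, and it is nonconstant because $\mathsf d_N\not\equiv0$.
\end{proof}

\subsection{A potential close to a product}

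We now prove Proposition~\ref{prop:pot}. Throughout, $\e$ is fixed and $m\to\infty$ through powers of $4$. The constants $C,c>0$ depend only on $\e$, and terms $o(1)$ are uniform in $x$, $y$, $K$ and $\varsigma$.

\subsubsection*{One coordinate}

Choose a smooth even convex function $U$ on $\R$ that vanishes exactly on $[-\pi/2,\pi/2]$ and has $U''$ compactly supported. After multiplying $U$ by a large constant we have
\begin{equation}\label{eq:U}
\int_\R\big(f'^2+\tfrac14U'^2f^2\big)\ge(1-\e)\int_\R f^2\qquad\text{for all }f\in H^1(\R),
\end{equation}
since the best constant tends to $1$, the first Dirichlet eigenvalue of the interval.

There is also a smooth even $g>0$, constant near $0$ and near infinity, such that
\begin{equation}\label{eq:g}
tg'(t)\le0,\qquad g''\ge(2U''-1-\e)g .
\end{equation}
Take $g(t)=\exp(-\int_0^{|t|}\phi)$ with $0\le\phi\in C_c^\infty(0,\infty)$, so that $g''/g=\phi^2-\phi'$ for $t>0$. Let $\phi$ rise to $(2\max U'')^{1/2}$ before $t=\pi/2$, subject to $\phi'\le\phi^2+1+\e$. This is possible because $\int_0^\infty(s^2+1+\e)^{-1}ds<\pi/2$. Keep $\phi$ constant until the support of $U''$ has been passed, and then let it decrease to $0$.

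Finally, fix a smooth even $\chi$ with $\chi(0)=1$, supported in a subinterval of $(-1,1)$ on which $g$ is constant.

\subsubsection*{The interaction}

Define
\[
\frac1p=\frac12+\e,\qquad\frac1{p'}=\frac12-\e,\qquad\Lambda=m^{18\e^2},\qquad\delta=\Lambda m^{-\e}\le\Lambda^{-50}.
\]
Then $p'-p\le9\e$ and $p'\le2p$. On $\R^m$ we have
\[
\|z\|_{p'}\le|z|\le m^\e\|z\|_{p'},\qquad|z|\le\|z\|_p\le m^\e|z|.
\]
By the Riesz--Thorin theorem, every matrix $Z$ satisfies
\begin{equation}\label{eq:RT}
\|Z\|_{p\to p'}\le\big(\max_{i,j}|Z_{ij}|\big)^{2\e}\,\|Z\|_{2\to2}^{1-2\e}.
\end{equation}

Let $B$ be the $m\times m$ Kronecker power of the $4\times4$ matrix $\frac12\mathbf 1\mathbf 1^T-I$. It is symmetric and orthogonal, its entries are $\pm m^{-1/2}$, and it commutes with a transitive group of permutations of the coordinates. Write $\hat x=Bx$, and set
\[
W(t,s)=\chi(t)\sin(\Lambda^2t)\sin(\Lambda^{-4}s),\qquad w(x)=\delta\sum_iW(x_i,\hat x_i),
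\]
\[
V(x)=\sum_iU(x_i)+\tfrac12\Lambda^{-2}|x|^2+\Delta w(x)-\Delta w(0),\qquad v=\nabla V .
\]
The derivatives $W_{jk}=\partial_t^j\partial_s^kW$ are bounded by $C\Lambda^{2j-4k}$. With $A_{jk}(x)=\diag(W_{jk}(x_i,\hat x_i))$,
\begin{equation}\label{eq:hess}
\nabla^2w=\delta\,(A_{20}+A_{11}B+BA_{11}+BA_{02}B).
\end{equation}
The function $\Delta w=\delta\sum_i(W_{20}+2B_{ii}W_{11}+W_{02})(x_i,\hat x_i)$ has a Hessian of the same form. Therefore
\begin{equation}\label{eq:small}
\|\nabla^2w\|_{2\to2}\le C\delta\Lambda^4,\qquad\|\nabla^2\Delta w\|_{2\to2}\le C\delta\Lambda^8 .
\end{equation}
For large $m$, $V$ is admissible with $\rho_0=\frac12\Lambda^{-2}$ and $\rho_1=C$.

Write $W_{21}(t,s)=\psi(t)\cos(\Lambda^{-4}s)$, where $\psi(t)=-\chi(t)\sin(\Lambda^2t)+O(\Lambda^{-2})$, and put
\[
Z(x)=B\diag\big(\psi(x_i)^2\big)B .
\]
By symmetry, all coordinates have the same law under $\nu$. So $\int Z\,d\nu=c_0I$ with $c_0=\int\psi(x_1)^2d\nu$. We measure how atypical a point is by
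\[
\beta=\max\Big\{\|v\|_\infty,\ \|\hat v\|_\infty,\ \|\hat x\|_\infty,\ \Lambda^4\|\nabla\Delta w\|_\infty,\ \Lambda^{-2}\sqrt m\,\max_{i,j}|(Z-c_0I)_{ij}|\Big\},\qquad h=\Lambda^{-3}\beta .
\]

\begin{lemma}\label{lem:gap}
For large $m$ we have $\lambda(V)\ge1-2\e$, $c_0\ge c$, and
\begin{equation}\label{eq:form}
\int hf^2\,d\nu\le C\Lambda^{-1}\int(|\nabla f|^2+f^2)\,d\nu\qquad\text{for all }f\in H^1(\nu).
\end{equation}
\end{lemma}

\begin{proof}
The function $\beta$ is the largest absolute value among at most $2m^2$ functions, each $C$-Lipschitz and of mean zero (those in the first four groups are odd). By (P1), $\log\int e^\beta d\nu\le\log(4m^2)+C\Lambda^2\le C\Lambda^2$. The entropy inequality $\int\beta f^2\le\operatorname{Ent}(f^2)+\log(\int e^\beta)\int f^2$ and (P1) now give \eqref{eq:form}.

For $\xi\in C_c^\infty(\R^m;\R^m)$ and $f_i=\xi_ie^{-V/2}$, integration by parts gives
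\[
\int\big((\partial_i\xi_i)^2+V_{ii}\xi_i^2\big)e^{-V}dx=\int\big((\partial_if_i)^2+(\tfrac14v_i^2+\tfrac12V_{ii})f_i^2\big)dx .
\]
Since $U'$ is bounded and $tU'(t)\ge0$, we have $v_i^2\ge U'(x_i)^2-Ch$. By \eqref{eq:small}, $\nabla^2V\ge\diag(V_{ii})-o(1)I$. Applying \eqref{eq:U} in the variable $x_i$ and summing over $i$, we get
\[
\int(|\nabla\xi|^2+\xi\cdot\nabla^2V\xi)\,d\nu\ge\int(1-\e-o(1)-Ch)|\xi|^2d\nu .
\]
The term with $h$ is absorbed by \eqref{eq:form}, and (P2) gives $\lambda(V)\ge1-2\e$.

The density $\nu_1$ of $x_1$ is even and log-concave, with variance at most $1/\lambda(V)\le2$. Hence $\nu_1(0)=\max\nu_1\ge c$. Its Fisher information is at most $\int v_1^2d\nu=\int V_{11}d\nu\le C$, so $\sqrt{\nu_1}$ is H\"older continuous uniformly in $m$. Thus $\nu_1\ge c$ on a fixed neighborhood of $0$, which gives $c_0\ge c$.
\end{proof}

\subsubsection*{The two-point inequality}

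As in homogenization, we use corrected coordinates $\Xi(x)=x+\nabla w(x)$. They move the interaction from the drift into the diffusion coefficients $\sigma_i=|\nabla\Xi_i|$. For $x,y\in\R^m$ put
\[
z=x-y,\qquad r=\Xi(x)-\Xi(y),\qquad b_i=2\delta\big(W_{20}(x_i,\hat x_i)-W_{20}(x_i,\hat y_i)\big).
\]
The following estimates are verified in the Appendix.

\begin{lemma}\label{lem:rem}
We have $\cL r_i=-(U'(x_i)-U'(y_i))+E_i$ and $\sigma_i(x)^2-\sigma_i(y)^2=b_i+E_i'$, where
\[
\|E\|_p\le C(\Lambda^{-1}+h(x))\|z\|_p,\qquad\|E'\|_p+\|r-z\|_p\le C\Lambda^{-1}\|z\|_p .
\]
\end{lemma}

Given $\varsigma\in(0,1)$, define
\[
\varrho_i=(r_i^2+\varsigma^2)^{1/2},\qquad q=\sum_ig(x_i)\varrho_i^p,\qquad f=\frac1p\log q,\qquad\ell=\|\varrho\|_p,\qquad\alpha=\frac{\|\varrho\|_{p'}}\ell .
\]
Then $c\ell^p\le q\le C\ell^p$, $\|z\|_p\le2\ell$ and $\alpha\le1$. The number $\alpha$ is small when the difference is spread over many coordinates.

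\begin{lemma}\label{lem:key}
For large $m$, at every point where $f\le2\e\log m$,
\[
\cL f+(1+\e)\Gamma(f)\ge-\tfrac12-2\e+\Lambda\alpha^2-C\big(h(x)+h(y)\big).
\]
Moreover, $\Gamma(f)\le C(m^{2\e}\ell^{-2}+\alpha^2)$ everywhere.
\end{lemma}

\begin{proof}
Put $\gamma_i=\Gamma(r_i)^{1/2}\le C$ and $\cN=q^{-1}\sum_ig(x_i)\varrho_i^{p-2}\gamma_i^2$. H\"older's inequality gives
\begin{equation}\label{eq:holder}
\|\gamma\|_p\le C\cN^{1/2}\ell .
\end{equation}

\emph{Step 1: a concentrated difference creates noise, for every $K$.} We show that
\begin{equation}\label{eq:gain}
\Lambda\alpha^2\le C\Lambda^{-1}(\cN+1)+h(x)+h(y).
\end{equation}
This is clear if $\beta(x)$ or $\beta(y)$ exceeds $\Lambda^4$, so assume that neither does. The triangle inequality for $\Gamma^{1/2}$ gives $\gamma_i\ge|\sigma_i(x)-\sigma_i(y)|$. By Lemma~\ref{lem:rem} and \eqref{eq:holder},
\[
\|b\|_p\le C(\cN^{1/2}+1)\ell .
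\]
On the other hand $|\hat x_i|,|\hat y_i|\le\Lambda^4$, so $|b_i|\ge\delta|\psi(x_i)\hat z_i|$ by the mean value theorem. By \eqref{eq:RT}, $\|B\|_{p\to p'}\le m^{-\e}$ and $\|Z(x)-c_0I\|_{p\to p'}\le C(\Lambda^6m^{-1/2})^{2\e}\le C\delta$. Hence
\[
\|b\|_p\ge c\delta\big\|(\psi(x_i)^2\hat z_i)_i\big\|_p\ge c\Lambda\|Z(x)z\|_{p'}\ge c\Lambda\big(c_0\|z\|_{p'}-C\delta\ell\big).
\]
Finally, by \eqref{eq:small} and $\varsigma m^{1/p}\le\ell$,
\[
\alpha\ell\le\|z\|_{p'}+|r-z|+\varsigma m^{1/p'}\le\|z\|_{p'}+C\delta\Lambda^4\ell .
\]
These three estimates give $\Lambda\alpha\le C(\cN^{1/2}+1)$, which proves \eqref{eq:gain}.

\emph{Step 2: the drift of $q$.} Let $\phi(t)=(t^2+\varsigma^2)^{p/2}$. At $t=r_i$ we have $|\phi'|\le p\varrho_i^{p-1}$, $0\le r_i\phi'\le p\varrho_i^p$ and $\phi''\ge p(p-1)\varrho_i^{p-2}$. With $g$ evaluated at $x_i$ and $\phi$ at $r_i$,
\[
\cL q=\sum_i\Big[(g''-v_ig')\varrho_i^p+g\phi'\cL r_i+g\phi''\gamma_i^2+2g'\phi'\,\Gamma(x_i,r_i)\Big].
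\]
In the first term, $-v_ig'\ge-Ch(x)$ by \eqref{eq:g}. In the second we use Lemma~\ref{lem:rem} and
\[
U'(x_i)-U'(y_i)=U''(x_i)r_i+O\big(\varrho_i\min\{1,\varrho_i\}+|r_i-z_i|\big).
\]
For the fourth, polarization gives $2\Gamma(\Xi_i(x),r_i)=\gamma_i^2+\sigma_i(x)^2-\sigma_i(y)^2$. By \eqref{eq:small}, it follows that
\[
2\Gamma(x_i,r_i)=\gamma_i^2+b_i+E_i'+o(1)\gamma_i .
\]
Here $g'(x_i)b_i=0$ by the choice of $\chi$. Treating small and large values of $\varrho_i$ separately, we also have
\[
|g'\phi'|\gamma_i^2\le\tfrac\e4g\varrho_i^{p-2}\gamma_i^2+C\varrho_i^p\min\{1,\varrho_i\}.
\]
The remainders $\xi=E,\ E',\ r-z,\ o(1)\gamma$ are handled by $\sum_i\varrho_i^{p-1}|\xi_i|\le\ell^{p-1}\|\xi\|_p$. Since $\ell\le Cm^{2\e}$ and $p'-p\le9\e$,
\[
\sum_i\varrho_i^p\min\{1,\varrho_i\}\le\sum_i\varrho_i^{p'}=\alpha^{p'}\ell^{p'}\le C\Lambda\alpha^2q .
\]
Collecting terms, and using $g''-pU''g\ge-(1+\e)g$, we obtain
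\begin{equation}\label{eq:Lq}
\frac{\cL q}{pq}\ge-\frac{1+\e}p+\Big(p-1-\frac\e3\Big)\cN-C\Lambda\alpha^2-Ch(x)-o(1).
\end{equation}

\emph{Step 3: taking the logarithm.} We have $\nabla f=(pq)^{-1}\sum_i(g\phi'\nabla r_i+g'\varrho_i^p\nabla x_i)$. The Cauchy--Schwarz inequality and $\|\varrho\|_{2p}\le\|\varrho\|_{p'}$ give $\Gamma(f)^{1/2}\le\cN^{1/2}+C\alpha$. Since $\cL f=\cL q/(pq)-p\Gamma(f)$, it follows from \eqref{eq:Lq} that
\[
\cL f+(1+\e)\Gamma(f)\ge-\frac{1+\e}p+\frac\e2\cN-C\Lambda\alpha^2-Ch(x)-o(1).
\]
Together with \eqref{eq:gain} and $(1+\e)/p<\frac12+2\e$, this proves the first assertion. The second follows from the formula for $\nabla f$, because $\nabla\Xi$ is bounded in operator norm and $\sum_i\varrho_i^{2p-2}\le m^{2\e}\ell^{2p-2}$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:pot}]
It remains to cut off large distances and to remove $h$.

Let $\Theta$ be a fixed smooth concave function with $\Theta'=1$ on $(-\infty,-1]$ and $\Theta'=0$ on $[0,\infty)$. Since $\Theta'$ is nonnegative and has bounded second derivative, $|\Theta''|\le C\sqrt{\Theta'}$. For $\tilde f=\Theta(f-2\e\log m)$,
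\[
\cL\tilde f+(1+\e)\Gamma(\tilde f)=\Theta'\big(\cL f+(1+\e)\Gamma(f)\big)+\big(\Theta''-(1+\e)\Theta'(1-\Theta')\big)\Gamma(f).
\]
The last term vanishes unless $\ell\ge cm^{2\e}$. So it is at least $-C\sqrt{\Theta'}(\alpha^2+m^{-2\e})\ge-\Theta'\Lambda\alpha^2-o(1)$. By Lemma~\ref{lem:key}, on all of $\R^{2m}$,
\begin{equation}\label{eq:ftilde}
\cL\tilde f+(1+\e)\Gamma(\tilde f)\ge-\tfrac12-3\e-C_2\big(h(x)+h(y)\big),
\end{equation}
where $C_2$ depends only on $\e$.

Let $\mathcal A=1-(2C_2/\e)h-L$. By \eqref{eq:form}, the quadratic form of $\mathcal A$ is bounded and coercive on $H^1(\nu)$ for large $m$. We now fix such an $m$. The function $\varphi_1=e^{\rho_0|x|^2/8}$ belongs to $H^1(\nu)$, and $\mathcal A\varphi_1\ge0$ outside a ball because $h$ grows at most linearly. Choose $0\le\chi_1\in C_c^\infty$ with $\mathcal A\varphi_1+\chi_1\ge0$, and solve $\mathcal A\varphi_0=\chi_1$ in $H^1(\nu)$. Since $h$ is Lipschitz, $\varphi_0\in C^2$. Take $C'>0$ with $\varphi_0\le C'\varphi_1$ on the support of $\chi_1$. Testing against $(\varphi_0)_-$ and $(\varphi_0-C'\varphi_1)_+$ shows that $0\le\varphi_0\le C'\varphi_1$ everywhere. Thus $\varphi=\varphi_0+\varphi_1$ is comparable to $\varphi_1$ and satisfies $\mathcal A\varphi\ge0$.

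For $\Phi=\log\varphi(x)+\log\varphi(y)$, the bound $\Gamma(\Phi)\le2|\nabla\Phi|^2$ now gives
\begin{equation}\label{eq:Phi}
\cL\Phi+\tfrac12\Gamma(\Phi)\le2-(2C_2/\e)\big(h(x)+h(y)\big).
\end{equation}
Set $s_0=(1+\e)(1+2\e)$ and $\Psi=\exp(s_0\tilde f-\e\Phi)$. By the Cauchy--Schwarz inequality,
\[
\Gamma(s_0\tilde f-\e\Phi)+\frac\e2\Gamma(\Phi)\ge\frac{s_0^2}{1+2\e}\Gamma(\tilde f)=s_0(1+\e)\Gamma(\tilde f).
\]
Combining this with \eqref{eq:ftilde} and \eqref{eq:Phi}, we get
\[
\frac{\cL\Psi}\Psi=s_0\cL\tilde f-\e\cL\Phi+\Gamma(s_0\tilde f-\e\Phi)\ge-s_0(\tfrac12+3\e)-2\e\ge-\tfrac12-7\e .
\]
The function $e^{\tilde f}$ is comparable to $\min\{1,|x-y|+\varsigma\}$, with constants independent of $\varsigma$, and $1\le s_0\le2$. Hence \eqref{eq:Psi} holds with $b_0=\e\rho_0/8$. The bound on $\lambda(V)$ is in Lemma~\ref{lem:gap}.
\end{proof}

\section{Appendix}

\subsection*{Proof of Lemma~\ref{lem:thin}}

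The fiber of $\Omega_k$ over $x$ is a ball of radius $a_k(x)=k^{-1/2}(1-2V(x)/k)^{1/2}$. The $x$-marginal $\nu_k$ of normalized volume has density proportional to $(1-2V/k)_+^{k/2}$, and this density converges locally uniformly to that of $\nu$. Denote averages over fibers by a bar. Rescaling the fibers to the unit ball shows that
\begin{equation}\label{eq:avg}
\big|\nabla\bar u-\overline{\nabla_xu}\big|\le|\nabla a_k|\,\overline{|\nabla u|},
\end{equation}
and $\nabla a_k\to0$ locally uniformly.

(i) Pass to a subsequence along which $\lambda_2(\Omega_k)\to\lambda<\infty$. Let $\phi_k$ be corresponding eigenfunctions, of norm $1$ for normalized volume. The vector field $\mathbf y=(x,-k^{-1}(x\cdot\nabla V)\xi)$ has scalar product $(x\cdot\nabla V)(1-k|\xi|^2)\ge0$ with the outward vector $(\nabla V,k^2\xi)$. Also $\dv\mathbf y=m-x\cdot\nabla V$, and $|\mathbf y|\le2|x|$ on $\Omega_k$ for large $k$. From $\int\dv(\phi_k^2\mathbf y)\ge0$ we get
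\[
\rho_0\int|x|^2\phi_k^2\le m+4\int|x||\phi_k||\nabla\phi_k| ,
\]
so $\int|x|^2\phi_k^2$ is bounded. The Payne--Weinberger inequality on the fibers gives $\int(\phi_k-\bar\phi_k)^2\le\lambda_2(\Omega_k)/k$. By \eqref{eq:avg} and Rellich's theorem, a subsequence of $\bar\phi_k$ converges in $L^2_{\rm loc}$ to some $\phi$ with $\int|\nabla\phi|^2d\nu\le\lambda$. The moment bound gives $\int\phi\,d\nu=0$ and $\int\phi^2d\nu=1$. Hence $\lambda\ge\lambda(V)$.

(ii) This follows from (P3) and $\cR_k=\int_0^\infty e^{-t}P_{\tau t}\,dt$.

(iii) By (ii), every subsequence of $u_k=\cR_kf_k$ has a further subsequence that converges to a bounded Lipschitz function $u(x)$. For $\phi\in C_c^\infty(\R^m)$,
\[
\int\big(\bar u_k\phi+\tau\overline{\nabla_xu_k}\cdot\nabla\phi\big)\,d\nu_k=\int\bar f_k\phi\,d\nu_k .
\]
By \eqref{eq:avg}, $\overline{\nabla_xu_k}\to\nabla u$ weakly on bounded sets. So $u$ is the unique weak solution of $u-\tau Lu=f$ in $H^1(\nu)$. \qed

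\subsection*{Proof of Lemma~\ref{lem:step}}

This is a short-time expansion of the kind used in \cite{Vey}. The measure $\cR(x,\cdot)$ is the law of $X^x$ at an independent exponential time of mean $\tau$. Let $(x+a,y+a')$ have law $\pi$. The stochastic equation and (P4) give, locally uniformly,
\[
\E a=-\tau\nabla V(x)+o(\tau),\qquad\E aa^T=2\tau I+o(\tau),\qquad\E|a|^4=O(\tau^2),
\]
and likewise for $a'$. By the Cauchy--Schwarz inequality, $\E aa'^T=2\tau K+o(\tau)$ for some $K$ of norm at most $1$. For each $\eta>0$, the remainder in the second-order Taylor expansion of $\Psi$ is at most $\eta|(a,a')|^2+C_\eta|(a,a')|^4$. Therefore $\int\Psi\,d\pi=\Psi(x,y)+\tau\cL_K\Psi(x,y)+o(\tau)$. \qed

\subsection*{Proof of Lemma~\ref{lem:refresh}}

Put $t_0=1/(8\rho_1)$, $\vartheta=e^{\rho_0t_0/4}$ and $\eta_1=\frac18\sqrt{t_0/m}$. Let $t\in[t_0/2,2t_0]$ and $|x|\le\vartheta r$. By (P4), $|X_t^x|\le r/\vartheta+|X_t^0|$. So if $r_0$ is large, each component $\phi$ of $f-\mathrm{id}$ satisfies
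\[
e^{tL}(\phi^2)(x)\le\eta_1^2+4\,\E\big[|X_t^x|^2;\,|X_t^x|>r\big]\le2\eta_1^2 .
\]
By (P3), the Jacobian of $e^{tL}(f-\mathrm{id})$ at $x$ has norm at most $\frac14$. By (P4), the Jacobian of $e^{tL}\mathrm{id}$ is within $\frac14$ of $I$.

Now $\cR^{N_0}=\E e^{\mathsf tL}$, where $\mathsf t$ is a sum of $N_0$ independent exponential times of mean $\tau$. As $\tau\to0$, $\mathsf t\to t_0$ in probability and $\E\mathsf t^{-1}$ stays bounded. On the event $\mathsf t\notin[t_0/2,2t_0]$ we use the bound $|\nabla e^{\mathsf tL}f_i|\le r(2\mathsf t)^{-1/2}$ from (P3). For small $\tau$, the Jacobian of $\cR^{N_0}f$ is thus within $\frac34$ of $I$ on the ball $|x|\le\vartheta r$. Integrating along segments proves the lemma. \qed

\subsection*{Proof of Lemma~\ref{lem:rem}}

We use repeatedly that $\delta\|\xi\|_p\le\Lambda|\xi|$ and $|\hat z|=|z|\le\|z\|_p$. From \eqref{eq:hess},
\begin{equation}\label{eq:op}
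\|\nabla^2w\,\xi\|_p\le C\delta\Lambda^4\|\xi\|_p+C\Lambda^{-1}|\xi| ,
\end{equation}
which gives the bound on $r-z$. Write $[A_{jk}]=A_{jk}(x)-A_{jk}(y)$. Changing the two arguments of $W_{jk}$ one at a time, we find
\begin{equation}\label{eq:diff}
\big|[A_{jk}]_{ii}\big|\le C\Lambda^{2j-4k}\big(\Lambda^{-4}|\hat z_i|\,\mathbf 1_{|x_i|\le1}+\Lambda^2|z_i|\big).
\end{equation}

\emph{The drift.} We have $L\Xi=\nabla\Delta w-v-\nabla^2w\,v$. The term $\nabla\Delta w$ cancels against the same term in $v$, and so
\[
-E=\Lambda^{-2}z+\nabla^2w(y)\big(v(x)-v(y)\big)+\big(\nabla^2w(x)-\nabla^2w(y)\big)v(x).
\]
By \eqref{eq:small}, $|v(x)-v(y)|\le C|z|$ and $\|v(x)-v(y)\|_p\le C\Lambda^9\|z\|_p$. So \eqref{eq:op} bounds the second term by $C\Lambda^{-1}\|z\|_p$. With $v$ and $\beta$ evaluated at $x$, the third term is
\[
\delta[A_{20}]v+\delta[A_{11}]\hat v+\delta B[A_{11}]v+\delta B[A_{02}]\hat v .
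\]
Let $\beta_0=\Lambda^{-2}+\Lambda^{-4}\beta$, so that $\Lambda\beta_0=\Lambda^{-1}+h(x)$. We always have $|v_i|,|\hat v_i|\le\beta$, and $|v_i|\le2\beta_0$ when $|x_i|\le\pi/2$. By \eqref{eq:diff}, the first, second and fourth summands have $\ell^p$ norms at most $C\|z\|_p$ times
\[
\Lambda\beta_0+\delta\Lambda^6\beta,\qquad(\Lambda^{-5}+\delta)\beta,\qquad\Lambda^{-5}\beta,
\]
respectively. Each of these is at most $C\Lambda\beta_0$.

For the third summand it suffices to show that $|[A_{11}]_{ii}v_i|\le C\beta_0(|z_i|+|\hat z_i|)$. When $|x_i|\le\pi/2$, this follows from \eqref{eq:diff}. When $|x_i|>\pi/2$, the entry $[A_{11}]_{ii}$ is $O(\Lambda^{-2})$ and vanishes unless $|y_i|\le1$. In that case $|z_i|\ge c(1+|x_i|)$, so $|v_i|\le C(1+\Lambda^{-4}\beta)|z_i|$. This proves the bound on $E$.

\emph{The diffusion coefficients.} By \eqref{eq:hess},
\[
\sigma_i^2=1+2\delta\Big((A_{20})_{ii}+2B_{ii}(A_{11})_{ii}+\frac1m\tr A_{02}\Big)+\big((\nabla^2w)^2\big)_{ii}.
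\]
Take the difference of the values at $x$ and $y$, and measure it in $\ell^p$. The term with $A_{20}$ contributes $b$, plus a remainder at most $C\delta\Lambda^6\|z\|_p$. By \eqref{eq:diff}, the terms with $A_{11}$ and $A_{02}$ contribute at most $C\Lambda m^{-1/2}|z|$ and $C\Lambda^{-5}|z|$. Finally, $|\nabla^2w(x)-\nabla^2w(y)|\le C\delta\Lambda^6|z|$ in Frobenius norm, so by \eqref{eq:small} the last term contributes at most $C\delta\Lambda^{11}|z|$. Hence $\|E'\|_p\le C\Lambda^{-1}\|z\|_p$. \qed

\end{document}
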